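# Distributed Controller Design with Graph-Sparse Lyapunov Functions Is NP-Hard with Two Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Fushimi, and Sakurama proposed to design a distributed state feedback gain together with a Lyapunov matrix that has the sparsity of the communication graph. They characterized such gains on chordal graphs by a nonlinear matrix inequality, which they relaxed to linear matrix inequalities (LMIs). We ask on which graphs a relaxation can be avoided. We consider continuous-time networks of scalar subsystems whose physical coupling, as in their formulation, is not confined to the graph. On a disjoint union of cliques, the problem is an LMI. We prove that it is NP-hard on every efficiently constructible family of other graphs with bounded clique size, even for open-loop stable plants. Two adjacent links and one actuator suffice, and the certified gains can then form exponentially many connected components. On such families of connected graphs of bounded degree, including paths and rings, the problem is complete for the existential theory of the reals.

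## I. Introduction

Centralized state feedback design becomes an LMI after a change of variables [2], but this substitution does not preserve a sparsity constraint on the gain. The usual remedy is a block-diagonal Lyapunov matrix [3], [4], which is conservative. Watanabe, Fushimi, and Sakurama [1] proposed an intermediate class, in which the Lyapunov matrix may be nonzero wherever the gain may. On chordal graphs they described the resulting gains exactly, by a clique-wise matrix inequality with a single nonlinear term. It is natural to ask which graphs allow this term to be removed without loss. Trees look promising, as do graphs with very few edges.

Earlier work does not answer this question. The criteria in [4]–[6] determine when particular substitutions preserve convexity, and Lee [6] also gives a topological criterion for exact LMI parameterizations. Bounded-gain stabilization and general bilinear matrix inequalities have long been known to be NP-hard [7], [8]. Unrestricted static output feedback was recently proved NP-hard [9]–[11] and complete for the existential theory of the reals, $\exists\mathbb R$ [12]. Those recent results concern the existence of any stabilizing gain. They also need many gain parameters: with a fixed number, stabilization is solvable in polynomial time [12, Theorem 2].

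We show that the sparse Lyapunov matrix is itself a source of hardness. Our results hold for scalar subsystems with local actuators and an unrestricted plant matrix.

a) The problem of [1] is NP-hard when the graph has two adjacent edges and only one node has an actuator, even if the plant is already stable. Only two gain entries then matter. In this two-edge setting there are also $N$-node plants whose certified gains form at least $2^{N/10}$ connected components. Exponentially many components were known for decentralized gains with a growing number of parameters [13].

b) For efficiently constructible graph families with bounded clique size, there is a dichotomy. Disjoint unions of cliques give an exact LMI, and families of other graphs give an NP-hard problem. Chordality does not affect this boundary.

c) On such families of connected graphs of bounded degree, and on wheels, the problem is $\exists\mathbb R$-complete. It remains NP-hard there for bounded data and polynomially conditioned solutions.

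Section II states the problem, and Section III collects the tools. Section IV proves the results and relates them to the LMIs of [1]. Section V concludes.

*Notations:* We write $\mathrm{He}(X)=X+X^\top$. The vector $e_i$ is the $i$th unit vector, and $X_{\mathcal U\mathcal U}$ is the principal submatrix indexed by $\mathcal U$. The expression $O(a)$ denotes a quantity of magnitude at most $Ca$ for an absolute constant $C$.

## II. Problem statement

### A. Target system

Let $N$ scalar subsystems communicate over an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. Consider
$$\dot x=Ax+Bu,\qquad u=Kx,\qquad K\in\mathcal S,$$
where
$$\mathcal S=\{X\in\mathbb R^{N\times N}:X_{ij}=0\text{ if }i\ne j\text{ and }(i,j)\notin\mathcal E\}.$$
As in [1], $A$ need not belong to $\mathcal S$. All our hard instances satisfy the following assumption, as do the stabilization experiments of [1].

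**Assumption 1.** $B$ is diagonal with entries in $\{0,1\}$.

Node $i$ is *actuated* if $B_{ii}=1$. The set of unactuated nodes is denoted by $\mathcal U$.

### B. Target problem

Let $\mathcal K$ be the set of $K\in\mathcal S$ for which some $P$ satisfies
$$P\succ0,\qquad \mathrm{He}\big(P(A+BK)\big)\prec0.\tag{1}$$
Requiring $P\in\mathcal S$ defines $\mathcal K_{\mathcal S}$, and requiring a diagonal $P$ defines $\mathcal K_{\rm diag}$. Thus $\mathcal K_{\rm diag}\subset\mathcal K_{\mathcal S}\subset\mathcal K$.

**Problem 1.** Given $\mathcal G$ and rational matrices $A,B$, decide whether $\mathcal K_{\mathcal S}\neq\emptyset$.

This is the decision version of Problem 1 in [1]. On chordal graphs, it is equivalent to feasibility of the nonlinear inequality in [1, Theorem 1] formed with the maximal cliques.

Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations and inequalities. It contains NP. Problem 1 belongs to it, since definiteness can be expressed through Cholesky factors.

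## III. Preliminaries

*a) Graph theory:* A *cluster graph* is a disjoint union of complete graphs. Equivalently, it has no induced three-node path. A *graph family* is a sequence $(\mathcal G_N)$ in which $\mathcal G_N$ has $N$ nodes and can be constructed in time polynomial in $N$.

Suppose that $\mathcal G$ is a disjoint union of stars and isolated nodes, and let $c(j)$ be the center adjacent to a leaf $j$. Completing squares shows that the positive definite $P\in\mathcal S$ are exactly those with
$$x^\top Px=\sum_i\frac{\xi_i^2}{d_i},\qquad 
\xi_j=\begin{cases}x_j-t_jx_{c(j)},& j\text{ a leaf},\\ x_j,&\text{otherwise},\end{cases}\tag{2}$$
where $d_i>0$ and $t_j\in\mathbb R$ are arbitrary. The matrix $Q=P^{-1}$ is block diagonal over the components. For a center $c$ with distinct leaves $i,j$,
$$Q_{cc}=d_c,\quad Q_{jc}=t_jd_c,\quad Q_{ij}=t_it_jd_c,\quad Q_{jj}=d_j+t_j^2d_c.\tag{3}$$

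*b) Elimination of the gain:* The first lemma is the standard elimination argument [2].

**Lemma 1.** Suppose Assumption 1, and let $P\in\mathcal S$ be positive definite with inverse $Q$. Some $K\in\mathcal S$ satisfies (1) if and only if $\mathrm{He}(AQ)_{\mathcal U\mathcal U}\prec0$.

*Proof:* Inequality (1) is equivalent to $\mathrm{He}((A+BK)Q)\prec0$, whose $\mathcal U$ block does not depend on $K$. Conversely, $K=-\kappa BP\in\mathcal S$ turns this matrix into $\mathrm{He}(AQ)-2\kappa B$. If the $\mathcal U$ block is negative definite, so is the whole matrix for large $\kappa$. ∎

**Lemma 2.** Under Assumption 1, the following transformations preserve the answer to Problem 1 and take polynomial time.

(a) An instance on an induced subgraph of $\mathcal G$ is extended to $\mathcal G$ by adding unactuated states $\dot x_i=-x_i$.

(b) An instance on a non-complete graph is replaced by one on the same graph with $A$ Hurwitz and with $B$ unchanged or zero.

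*Proof:* See Appendix A. ∎

Two elementary facts will be used repeatedly. First,
$$L\prec0\quad\Longrightarrow\quad L_{ij}^2<L_{ii}L_{jj}\qquad(i\ne j).\tag{4}$$
Second, let $D=\mathrm{diag}(d_i)$. A symmetric matrix whose $(i,j)$ entry is a linear form in $d_i,d_j$ equals $\mathrm{He}(FD)$, where $F_{ij}$ is the coefficient of $d_j$, halved when $i=j$. We may therefore define $F$ by listing the entries of $\mathrm{He}(FD)$.

*c) Encoding a Boolean formula:* Let $\varphi$ be a 3-SAT formula with $n$ variables and $m$ clauses, each on three distinct variables. By adding unused variables, we assume that $n$ exceeds a sufficiently large absolute constant. Put
$$\delta=10^{-6n},\qquad\varepsilon=\delta^2,\qquad T=\varepsilon^{-4}.$$

We encode $\varphi$ by linear inequalities and one concave inequality. This idea is due to Pardalos and Vavasis [14]; see also Matsui [15]. Our encoding adapts the tent-map expansion of the square used in [16].

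The unknown is $z=(s_1,\dots,s_n,y)$. Set $s_{n+1}=1$ and
$$f_i=s_i-\frac{s_{i+1}}{10},\qquad g_i=1-s_i-\frac{s_{i+1}}{10},\qquad Y=s_1-9\sum_{i=1}^n100^{-i}s_{i+1}.$$
Give the $i$th variable the value $s_i$ and its negation the value $1-s_i$. Let $\Pi$ be the following linear system:

- $f_i\ge0$ and $g_i\ge0$ for every $i$;
- $y\le Y$ and $y\ge Y$;
- the literal values in each clause sum to at least $9/10$.

Each inequality has the form $a^\top z\le b$ with $\|a\|_1\le3$ and $|b|\le3$. For an assignment $\beta\in\{0,1\}^n$, define $z^\beta$ by $y=Y$, with $f_i=0$ when $\beta_i=0$ and $g_i=0$ when $\beta_i=1$.

**Lemma 3.**

(a) We have $z^\beta\in[0,1]^{n+1}$, $y^\beta=(s_1^\beta)^2$, and $s_1^\beta\ge10^{-n}$. The $2^n$ numbers $s_1^\beta$ are at least $10^{-n}$ apart. If $\beta$ satisfies $\varphi$, then $z^\beta$ satisfies $\Pi$.

(b) If $z$ violates no inequality of $\Pi$ by more than $2\delta$, its entries are $O(1)$. If also $y\le s_1^2+3\delta$, then $|s_1-s_1^\beta|\le2\cdot10^{-2n}$ for some satisfying assignment $\beta$.

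*Proof:* See Appendix B. ∎

*d) Linear inequalities on isolated nodes:* A diagonal Lyapunov inequality can enforce $\Pi$ to the required accuracy.

**Lemma 4.** One can construct in polynomial time a rational matrix $F$, indexed by a set $\mathcal M$ of size $9n+4m+4$ with distinguished elements $\mu_0,\dots,\mu_{n+1}$, that has the following properties. Here $D\succ0$ is diagonal, $d_{\mu_0}=1$, and $L=\mathrm{He}(FD)$.

(a) The principal submatrix of $L$ on the distinguished indices is $-\mathrm{diag}(d_{\mu_j})$.

(b) If $L\prec0$, then the vector with entries $z_j=\varepsilon^{-1}\log d_{\mu_j}$ violates no inequality of $\Pi$ by more than $2\delta$.

(c) If $z\in[0,1]^{n+1}$ satisfies $\Pi$, there is a $D$ with $d_{\mu_j}=e^{\varepsilon z_j}$ such that $L\prec0$ and the distinguished rows of $L$ vanish off the diagonal.

*Proof:* See Appendix C. ∎

We abbreviate $o=\mu_0$, $\sigma=\mu_1$, $\eta=\mu_{n+1}$, and $s=s_1$. The inequalities below are homogeneous in $D$, so we normalize
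$$d_o=1,\qquad d_\sigma=e^{\varepsilon s},\qquad d_\eta=e^{\varepsilon y}.$$

## IV. Main results

### A. Two communication links

After Lemmas 3 and 4, it remains to impose $y\le s^2$ approximately. One three-node path can do this.

**Theorem 1.** Let $\mathcal G$ have $N$ nodes and only the edges $\{1,2\}$ and $\{2,3\}$. Suppose Assumption 1, with no actuated node other than node 1.

(a) Problem 1 is NP-hard, even when $A$ is Hurwitz.

(b) For every sufficiently large $N$, there is a plant for which $\mathcal K_{\mathcal S}$ has at least $2^{N/10}$ connected components.

*Proof:* **Construction.** Take $\mathcal N=\{1,2,3\}\cup\mathcal M$ and
$$\begin{aligned}
\dot x_1&=u_1,\\
\dot x_2&=\tfrac12(\varepsilon x_1-x_2)+T\varepsilon x_\sigma,\\
\dot x_3&=(\tfrac12-\varepsilon)x_1+(1-\varepsilon\delta)x_2-x_3+x_\eta+T(x_o+x_\sigma),\\
\dot x_{\mathcal M}&=Fx_{\mathcal M}+T(x_1-x_3)e_o+T(x_1-x_3-\varepsilon x_2)e_\sigma.
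\end{aligned}$$
All coefficients have $O(n)$ bits.

In (2), write $\xi_1=x_1-kx_2$ and $\xi_3=x_3-tx_2$. Let $\hat A$ be the closed-loop matrix in the coordinates $\xi$, and put $L=\mathrm{He}(\hat AD)$. Then (1) means $L\prec0$. No coordinate other than $\xi_1$ involves $x_1$, so $L_{\mathcal U\mathcal U}$ is congruent to $\mathrm{He}(AQ)_{\mathcal U\mathcal U}$. By Lemma 1, the instance is feasible exactly when $L_{\mathcal U\mathcal U}\prec0$ for some $D,k,t$.

The $\mathcal M$ block of $L$ is the matrix of Lemma 4. Up to symmetry, the other nonzero entries of $L_{\mathcal U\mathcal U}$ are
$$\begin{aligned}
L_{22}&=-(1-\varepsilon k)d_2,& L_{33}&=-2d_3,\\
L_{23}&=\chi d_2,& L_{3\eta}&=d_\eta,\\
L_{3o}&=T(1-d_3),& L_{3\sigma}&=T\big((1-\varepsilon t)d_\sigma-d_3\big),\\
L_{2o}&=T(k-t)d_2,& L_{2\sigma}&=L_{2o}+T\varepsilon(d_\sigma-d_2),
\end{aligned}\tag{5}$$
where
$$\chi=1+\tfrac12(k-t)-\varepsilon\big(\delta+k+\tfrac12kt\big).$$
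By a Schur complement, the block on $\{2,3,\eta\}$ is negative definite if and only if $\varepsilon k<1$ and
$$R:=\frac{\chi^2d_2}{1-\varepsilon k}+d_\eta-2d_3<0.$$

Suppose that $s,y=O(1)$ and
$$t=s+O(\varepsilon),\quad k=t+O(\varepsilon^2),\quad d_2=d_\sigma+O(\varepsilon^2),\quad d_3=1+O(\varepsilon^2).\tag{6}$$
Then $\chi^2=1-\varepsilon(2\delta+2s+s^2)+O(\varepsilon^2)$ and $d_2/(1-\varepsilon k)=1+2\varepsilon s+O(\varepsilon^2)$. Hence
$$R=\varepsilon(y-s^2-2\delta)+O(\varepsilon^2).\tag{7}$$

**A satisfying assignment gives a solution.** Apply Lemma 4(c) to $z^\beta$, and choose
$$d_1=d_3=1,\qquad d_2=d_\sigma,\qquad k=t=(1-1/d_\sigma)/\varepsilon.$$
The last four entries in (5) vanish, so the block on $\{2,3,\eta\}$ is decoupled from the rest of $L_{\mathcal U\mathcal U}$. That rest is negative definite by Lemma 4(c). Moreover, (6) holds and $y=s^2$. Since $\varepsilon=\delta^2$, (7) gives $R<0$.

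**A solution gives a satisfying assignment.** Let $L_{\mathcal U\mathcal U}\prec0$. Lemmas 4(b) and 3(b) give $s,y=O(1)$. Applying (4) to $L_{3o}$ gives $d_3=1+O(1/T)$. Applying it to $L_{3\sigma}$ then gives $1-\varepsilon t=e^{-\varepsilon s}+O(1/T)$, so $t=s+O(\varepsilon)$.

Put $\lambda=-L_{22}>0$. By (4), both $L_{2o}$ and $L_{2\sigma}$ are $O(\sqrt\lambda)$. Therefore
$$(k-t)d_2=O(\varepsilon^4\sqrt\lambda),\qquad d_2=d_\sigma+O(\varepsilon^3\sqrt\lambda).$$
It follows that
$$\lambda=(1-\varepsilon t)d_2-\varepsilon(k-t)d_2=O(1+\sqrt\lambda),$$
so $\lambda=O(1)$. This proves (6). Now $R<0$ and (7) give $y\le s^2+3\delta$. By Lemma 3(b),
$$k=s_1^\beta+O(10^{-2n})\quad\text{for some satisfying }\beta.\tag{8}$$
Together with Lemma 2(b), this proves (a).

**Counting components.** We show that the gain nearly determines $k$. For the displayed plant, let $(P,K)$ satisfy (1) with $P,K\in\mathcal S$, and put $\gamma=\varepsilon k-2K_{11}$. The first row of $L$ contains
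$$\begin{aligned}
L_{11}&=-\gamma d_1,\qquad L_{1o}=Td_1,\qquad L_{1\sigma}=Td_1-T\varepsilon kd_\sigma,\\
L_{12}&=\big(K_{11}k+K_{12}+\tfrac12k(1-\varepsilon k)\big)d_2+\tfrac12\varepsilon d_1.
\end{aligned}$$
Applying (4) to $L_{1o}$ gives $d_1<\gamma/T^2$. Thus $-L_{11}<\gamma^2/T^2$, and $L_{1o},L_{1\sigma},L_{12}$ are all $O(\gamma/T)$.

In particular, $T\varepsilon k=O(\gamma/T)$. By (8) and Lemma 3(a), $k\ge\varepsilon$, so $T=O(\gamma)$. Hence $K_{11}=-\gamma/2+O(\varepsilon)<0$. The bound on $L_{12}$ gives $K_{11}k+K_{12}=O(\gamma/T)$, and consequently
$$-K_{12}/K_{11}=k+O(1/T).$$

Now let $\varphi$ have no clauses. By (8), the continuous function $-K_{12}/K_{11}$ maps $\mathcal K_{\mathcal S}$ into $2^n$ disjoint closed intervals centered at the points $s_1^\beta$. The solutions constructed above reach every interval. There are therefore at least $2^n$ components, on $9n+7$ nodes. Padding as in Lemma 2(a) does not change the range of this function. Taking $n=\lfloor(N-7)/9\rfloor$ proves (b). ∎

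**Remark 1.** In the setting of Theorem 1, $\mathcal K_{\rm diag}$ is given by an LMI. Nonemptiness of $\mathcal K$ is decidable in polynomial time by [12, Theorem 2], since only $K_{11}$ and $K_{12}$ matter. The hardness arises at the middle set of $\mathcal K_{\rm diag}\subset\mathcal K_{\mathcal S}\subset\mathcal K$.

Part (b) needs no complexity assumption. A continuous image of a convex set is connected. An exact description of this $\mathcal K_{\mathcal S}$ as a union of LMI families, each with a continuous formula for the gain, therefore needs at least $2^{N/10}$ families, whatever their sizes.

### B. A dichotomy for graphs with small cliques

A star contains no induced copy of the graph of Theorem 1 with $N\ge4$, so it needs its own construction.

**Proposition 1.** Under Assumption 1, Problem 1 is NP-hard on stars.

*Proof:* Let the unactuated leaves be $\mathcal U=\{1,2,3\}\cup\mathcal M$. Add a second copy $\mathcal U'$ of these leaves and a center, all actuated and with zero rows in $A$. Set $\dot x_{\mathcal U}=\bar Fx_{\mathcal U}+x_{\mathcal U'}$, where $\bar F$ is chosen below. By (3),
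$$\mathrm{He}(AQ)_{\mathcal U\mathcal U}=L+\mathrm{He}\big((\bar Fv+v')v^\top\big),\qquad L=\mathrm{He}(\bar FD),$$
where the vectors $v,v'$ and the diagonal matrix $D\succ0$ are arbitrary.

If this sum is negative definite, then $L$ is negative definite on $v^\perp$, so it has at most one nonnegative eigenvalue. Conversely, for such an $L$, take $v$ to be a top eigenvector and $v'=-\bar Fv-\kappa v$ with $\kappa$ large. By Lemma 1, the instance is thus feasible exactly when $L$ has at most one nonnegative eigenvalue for some $D$.

Define $\bar F$ by letting the $\mathcal M$ block of $L$ be that of Lemma 4, with the further entries
$$\begin{aligned}
L_{11}&=\varepsilon d_1,&L_{12}&=d_2-d_1,&L_{22}&=-(1+\varepsilon\delta)d_2,\\
L_{1\sigma}&=T(d_\sigma-d_1),&L_{2o}&=T(d_o-d_2),&L_{2\eta}&=d_\eta,\\
L_{31}&=d_1,&L_{32}&=-d_3,&L_{33}&=0.
\end{aligned}$$
All unlisted entries are zero. Put $\theta=d_3/d_1$, $\nu=\theta e_1+e_2$, and $W=\mathrm{span}\{\nu,\ e_i:i\in\mathcal M\}$.

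The block of $L$ on $\{1,3\}$ has negative determinant. The vector $e_3$ is $L$-orthogonal to itself and to $W$. Adding multiples of $e_3$ to a basis of $W$ therefore makes that basis $L$-orthogonal to $e_1,e_3$ without changing its Gram matrix. Hence $L$ has at most one nonnegative eigenvalue if and only if it is negative definite on $W$.

On $W$, the vector $\nu$ has diagonal entry $-\lambda$, where
$$\lambda=\theta d_1(2-\varepsilon\theta)+d_2(1+\varepsilon\delta-2\theta).\tag{9}$$
Its entries with $\sigma,o,\eta$ are $T\theta(d_\sigma-d_1)$, $T(1-d_2)$, and $d_\eta$. Let $\lambda_0(\theta)$ be (9) at $d_1=d_\sigma$ and $d_2=1$. This concave quadratic is maximized at $\theta_*=(d_\sigma-1)/(\varepsilon d_\sigma)$. For $s=O(1)$,
$$\lambda_0(\theta_*)=1+\varepsilon\delta+\frac{(d_\sigma-1)^2}{\varepsilon d_\sigma}=1+\varepsilon(\delta+s^2)+O(\varepsilon^2).\tag{10}$$

If $\beta$ satisfies $\varphi$, apply Lemma 4(c) to $z^\beta$, and take $d_1=d_\sigma$, $d_2=1$, and $\theta=\theta_*>0$. Then $\nu$ is coupled only to $\eta$, and (10) gives $\lambda>d_\eta$. So $L$ is negative definite on $W$.

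Conversely, suppose that $L$ is negative definite on $W$. Then $s,y=O(1)$ as before. Since $\lambda>0$, (9) forces $\theta<2/\varepsilon$. By (4), both $\theta(d_1-d_\sigma)$ and $d_2-1$ are $O(\sqrt\lambda/T)$. Thus
$$\lambda=\lambda_0(\theta)+O(\varepsilon^3\sqrt\lambda),$$
and (10) gives $\lambda=O(1)$. Applying (4) to the entry with $\eta$ now yields
$$d_\eta<\lambda\le1+\varepsilon(\delta+s^2)+O(\varepsilon^2).$$
Hence $y\le s^2+3\delta$, and $\varphi$ is satisfiable by Lemma 3(b). ∎

These two constructions cover every large non-cluster graph with small cliques. Part (a) below is the familiar block-diagonal case, included to complete the statement.

**Theorem 2.**

(a) If $\mathcal G$ is a cluster graph, then for all $A,B$,
$$\mathcal K_{\mathcal S}=\{ZQ^{-1}:Z,Q\in\mathcal S,\ Q\succ0,\ \mathrm{He}(AQ+BZ)\prec0\}.$$

(b) Let a graph family have bounded clique size and contain only finitely many cluster graphs. Then Problem 1 is NP-hard on this family, even under Assumption 1 with $A$ Hurwitz.

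*Proof:* For a cluster graph, $\mathcal S$ is closed under products and inverses. The substitution $Q=P^{-1}$, $Z=KQ$ proves (a).

For (b), let $\omega$ bound the clique size. In such a graph with at least $q^\omega$ nodes, an independent set of size $q$ can be found in polynomial time. Indeed, if some node has at least $q^{\omega-1}$ neighbors, recurse in its neighborhood, whose cliques have size at most $\omega-1$. Otherwise, greedy selection succeeds.

Given $\varphi$, let $r=O(n+m)$ bound the sizes of both constructions. Take a non-cluster member of the family with at least $(4r+3)^\omega$ nodes and of polynomial size. Find an induced three-node path and an independent set of $4r$ nodes outside it.

By the pigeonhole principle, either $r$ of these nodes have no neighbor on the path, or $r$ of them are adjacent to the same path node. The first case gives an induced copy of the graph of Theorem 1. The second gives the star of Proposition 1. Apply the corresponding reduction, followed by Lemma 2(a) and (b). ∎

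Thus, on a family as in (b), an exact LMI reformulation computable in polynomial time would make semidefinite feasibility NP-hard.

### C. Connected graphs of bounded degree

By (3), a three-node path forces a multiplicative relation on $Q$. Many such paths can encode a polynomial system. We use two published results.

**Lemma 5** ([17]). It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution with every unknown in $[1/2,2]$.

**Lemma 6** (a special case of [18, Theorem 1.1]). Let $f$ be an integer polynomial of degree at most four in $p\ge2$ variables. Suppose that its coefficients have magnitude at most $\Gamma$, where $\Gamma\ge\max\{17,6p\}$. If the minimum of $f$ on $[0,17]^p$ is positive, it is at least $(16\,\Gamma\,4^p)^{-p8^p}$.

Combining such a bound with repeated squaring is a known technique [19], used for output feedback in [12]. Here the Lyapunov matrix performs both the squaring and the multiplications.

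**Theorem 3.** Problem 1 is $\exists\mathbb R$-complete on every family of connected graphs of bounded degree, and on wheels. This holds even under Assumption 1 with $A$ Hurwitz.

*Proof:* **The polynomial system.** Start from an instance of Lemma 5. For each unknown $x$, add an unknown $e$ and the equation
$$5x+2e=2x^2+e^2+3.$$
It is equivalent to $(2x-1)(2-x)=(e-1)^2$. So it is solvable exactly when $x\in[1/2,2]$, and then it has a solution $e\in[1,2.1]$.

Naming intermediate results gives a system $\Sigma$ in $X_0=1,X_1,\dots,X_p$, with equations $X_i+X_j=X_k$ and $X_iX_j=X_k$. Using copies $X_iX_0=X_{i'}$, we make the three indices of each addition distinct. A positive instance gives a solution with all values in $(0,16)$, and a negative instance gives no real solution. Let $\ell$ be the number of unknowns plus the number of equations.

**The plant.** Fix an integer $H\ge3$, chosen below. The graph has the following components:

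- isolated unactuated nodes $v_0,\dots,v_p$ and $\bar v_1,\dots,\bar v_p$;
- for each multiplication, a path $(\pi_1,\pi_2,\pi_3)$ with only $\pi_1$ actuated;
- isolated unactuated nodes $g,h_0,\dots,h_{H-1}$, where we also write $h_H=v_0$;
- *relays*, which are paths $(r',r,r'')$ with only the two ends actuated.

Call the nodes $v_i,\bar v_i,\pi_2,\pi_3$ *main nodes*. Set $A_{uu}=-1/2$ for all $u\in\mathcal U$, $A_{h_0g}=3$, and $A_{gr}=1$ for every relay center $r$.

Each relay has three vectors $a,b',b''$, which vanish at $g$ and on all relays. Add $a^\top$ to row $r$ of $A$, and place $b',b''$ in columns $r',r''$. All other entries of $A$ are zero.

Let $L=\mathrm{He}(AQ)_{\mathcal U\mathcal U}$. Its diagonal entries are $-Q_{uu}$, and it equals $-Q$ on the main nodes. Its remaining nonzero entries are
$$L_{gh_0}=3d_g,\qquad L_{rg}=d_r,\qquad L_{ru}=(a^\top Q)_u+w'b'_u+w''b''_u,\tag{11}$$
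where $u$ is a main node or some $h_l$. By (3), the numbers $w'=Q_{r'r}$ and $w''=Q_{r''r}$ can be chosen freely for each relay.

We use one relay for each of the following *tests*:
$$\begin{aligned}
&d_{v_i}+d_{\bar v_i}=16d_{v_0}&&\text{for }1\le i\le p,\\
&d_{v_i}+d_{v_j}=d_{v_k}&&\text{for each addition},
\end{aligned}\tag{12}$$
and, for each multiplication $X_iX_j=X_k$,
$$\begin{gathered}
Q_{\pi_2\pi_2}=d_{v_0},\qquad Q_{\pi_3\pi_3}=256d_{v_0},\\
Q_{\pi_1\pi_2}=d_{v_i},\qquad Q_{\pi_3\pi_2}=d_{v_j},\qquad Q_{\pi_1\pi_3}=d_{v_k}.
\end{gathered}\tag{13}$$
Each test is written as $a^\top Qc=0$ and has three main nodes as its *terminals*.

- In (12), the terminals are the three nodes involved. The vector $a$ holds the coefficients, and $c$ is the indicator vector of the terminals.
- For a test $Q_{\pi u}=\kappa d_v$ in (13), the terminals are $\pi_2,\pi_3,v$. We take $a=e_\pi-\kappa e_v$ and $c=e_u+e_v$.

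In both cases, $a^\top Q$ vanishes at every other unactuated node. Choose $b',b''$, with entries in $\{0,\pm1\}$, as a basis of the vectors supported on the terminals and orthogonal to $c$. Then
$$\sum_uc_uL_{ru}=a^\top Qc.\tag{14}$$
If the test holds, $w'$ and $w''$ can be chosen to make all three terminal entries zero.

Finally, for $1\le l\le H$, add a relay $r_l$ with $a=e_{h_{l-1}}$, $b'=e_{h_l}-e_{h_{l-1}}$, and $b''=0$. It gives
$$L_{r_lh_{l-1}}=d_{h_{l-1}}-w',\qquad L_{r_lh_l}=w'.\tag{15}$$

**A solution of $\Sigma$ gives $L\prec0$.** Put $d_{v_i}=X_i$ and $d_{\bar v_i}=16-X_i$. For each multiplication, take
$$d_{\pi_2}=1,\quad t_{\pi_1}=X_i,\quad t_{\pi_3}=X_j,\quad d_{\pi_3}=256-X_j^2.$$
Let $d_i=1$ at actuated nodes. All tests hold by (3), so we make their terminal entries zero. In (15), take $w'=d_{h_{l-1}}$.

For $\theta>1$, put $\zeta=\theta^{-3^{H+1}}$ and
$$d_r=\zeta\ \text{ for all relay centers},\qquad d_g=\zeta\theta,\qquad d_{h_l}=\zeta\theta^{3^{l+1}}.$$
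This agrees with $d_{h_H}=d_{v_0}=1$. Scale $L$ by a diagonal congruence so that its diagonal entries are $-1$. Outside the main block, the only nonzero off-diagonal entries are then
$$\theta^{-1/2},\qquad3\theta^{-1},\qquad\theta^{-3^l/2},\tag{16}$$
coming from $L_{rg}$, $L_{gh_0}$, and $L_{r_lh_l}$. The main block is negative definite and independent of $\theta$. Hence $L\prec0$ for large $\theta$.

**The inequality $L\prec0$ gives a solution of $\Sigma$.** Normalize $d_{v_0}=1$, and put $\tau=d_g$ and $\rho_l=\sqrt{d_{h_l}/\tau}$. By (4) and (11), we have $\rho_0>3$ and $d_r<\tau$ for every relay. Adding the two entries in (15) and using (4) gives
$$\rho_{l-1}^2\le\rho_{l-1}+\rho_l.$$
Inductively, $\rho_l-1\ge(\rho_{l-1}-1)^2$. Therefore $\sqrt\tau=1/\rho_H<2^{-2^H}$.

Let $\Lambda\ge1$ be the largest $Q_{uu}$ over the main nodes. By (4) and (14), each test holds with error at most $3\sqrt{\tau\Lambda}$. The first test in (12) and the first two in (13) give $\Lambda\le256+3\sqrt{\tau\Lambda}$. Since $H\ge3$, this implies $\Lambda<257$.

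Consequently, $X_i:=d_{v_i}$ lies in $[0,17]$, and every test has error $O(\sqrt\tau)$. By (3),
$$Q_{\pi_1\pi_3}Q_{\pi_2\pi_2}=Q_{\pi_1\pi_2}Q_{\pi_3\pi_2},$$
so every equation of $\Sigma$ has residual $O(\sqrt\tau)$.

The sum of squared residuals is an integer polynomial of degree at most four, with coefficients $O(\ell)$. Its value at $X$ is $O(\ell\,2^{-2^{H+1}})$. If $\Sigma$ has no solution, Lemma 6 bounds this value below by $2^{-2^{C\ell}}$ for an absolute constant $C$. Taking $H$ to be a sufficiently large constant multiple of $\ell$ rules this out.

**Embedding.** By Lemma 1, we have a polynomial reduction. Its graph is an induced subgraph of a disjoint union of $O(\ell)$ three-node paths.

Let $\mathcal G_N$ be connected with degrees at most $\Delta$, and let $N>\Delta+1$. Every node is then an end of an induced three-node path. Greedily choose at least $N/(\Delta+1)^5$ nodes at pairwise distance at least six. Their paths are disjoint and have no edges between them, so $\mathcal G_N$ contains our graph as an induced subgraph for some $N$ linear in $\ell$. A wheel contains an induced ring, so the same holds for wheels. Lemma 2 completes the proof. ∎

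On these graphs, NP-hardness does not depend on exponentially large data or exponentially small margins.

**Corollary 1.** There is a constant $C$ such that, on the families of Theorem 3 and under Assumption 1, Problem 1 is NP-hard under both of the following restrictions:

- $2A$ has integer entries of magnitude at most $512$;
- every feasible instance is promised to have a solution with $\|P\|,\|P^{-1}\|,\|K\|\le N^C$ and $\mathrm{He}(P(A+BK))\preceq-N^{-C}I$.

*Proof:* Encode the NP-complete problem positive one-in-three SAT [20] by $X_i^2+2=3X_i$ for each variable and $X_i+X_j+X_k=4$ for each clause. Apply the preceding construction, omitting Lemma 2(b). If all residuals are below a small absolute constant, rounding to $\{1,2\}$ gives an exact solution. Hence $H$ can be an absolute constant.

For a positive instance, all $X_i$ lie in $[1,6]$, so the scaled main block is at most $-I/2$. With $\theta=(12N)^2$, the entries (16) form a perturbation of norm at most $1/4$. Thus $L\preceq-\mu I$ with $\mu=\zeta/4$. The quantities $1/\mu$, $d_i$, $1/d_i$, and $|t_j|$ are polynomially bounded in $N$, and hence so are $\|P\|$ and $\|Q\|$.

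Put $\Omega=\|\mathrm{He}(AQ)\|$, and take $\kappa=\Omega+\Omega^2/\mu+\mu$ in the proof of Lemma 1. A Schur complement gives $\mathrm{He}(AQ)-2\kappa B\preceq-\mu I/2$. Congruence by $P$ gives the stated bounds. ∎

**Remark 2.** These results extend to the $H_\infty$ problem of [1]. By a Schur complement, its bounded real inequality holds for some finite performance level exactly when (1) holds. Deciding whether the best bound certified by $P\in\mathcal S$ is finite is therefore equivalent to Problem 1.

### D. Relation to the clique-wise LMIs

We finally locate the two guaranteed relaxations in [1, Section IV] relative to Theorem 2. Choose cliques covering all nodes and edges. Let $E$ stack their coordinate selection matrices $E_{\mathcal C}$, and put $M=I-E(E^\top E)^{-1}E^\top$. Both relaxations use $P=E^\top\tilde Q^{-1}E$, where $\tilde Q\succ0$ has one diagonal block $\tilde Q_{\mathcal C}$ per clique.

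Method 1 includes the constraint $\mathrm{He}(\tilde QM)\succeq\kappa M$ with $\kappa>0$. Method 2 requires $\mathrm{He}(\tilde A\tilde Q+\tilde B\tilde Z)\prec0$, where the columns of $\tilde A$ and $\tilde B$ lie in $\mathrm{Im}(E)$.

**Proposition 2.** In method 1, $P_{ij}=0$ unless $i$ and $j$ belong to exactly the same chosen cliques. Method 2 is infeasible whenever two chosen cliques overlap.

*Proof:* The matrix $V=\mathrm{He}(\tilde QM)-\kappa M\succeq0$ satisfies $E^\top VE=0$. Hence $0=VE=M\tilde QE$. Thus $\mathrm{Im}(E)$ is invariant under $\tilde Q$, and $\tilde Q^{-1}E=EJ$ for some matrix $J$.

For each chosen clique $\mathcal C\ni i$, row $i$ of $J$ is a row of $\tilde Q_{\mathcal C}^{-1}E_{\mathcal C}$, so it is supported in $\mathcal C$. The first claim follows because $P=(E^\top E)J$ is symmetric and $E^\top E$ is diagonal.

If two cliques overlap, $E$ has more rows than columns. Then $E^\top w=0$ for some $w\ne0$, and the quadratic form in method 2 vanishes at $w$. ∎

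Method 1 therefore produces only Lyapunov matrices with the pattern of a cluster graph. On rings with at least four nodes and wheels with at least five, they are diagonal. The advantage of methods 1 and 2 over the diagonal relaxation in [1, Table I] thus cannot come from larger exact feasible sets, although the gains returned numerically may well be stabilizing. The exact characterization in [1, Theorem 1] is unaffected.

## V. Conclusion

For scalar subsystems on graph families with bounded clique size, design with a graph-sparse Lyapunov matrix is an LMI on cluster graphs and NP-hard on families of other graphs. Two adjacent links already cause this change, and connected graphs of bounded degree give an $\exists\mathbb R$-complete problem.

Our reductions use physical couplings outside the communication graph, so they leave the case $A\in\mathcal S$ open. We have also not classified graph families with unbounded cliques.

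## References

[1] Y. Watanabe, S. Fushimi, and K. Sakurama, "Convex reformulation of LMI-based distributed controller design with a class of non-block-diagonal Lyapunov functions," arXiv:2404.04576.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[3] A. Sootla, Y. Zheng, and A. Papachristodoulou, "On the existence of block-diagonal solutions to Lyapunov and $H_\infty$ Riccati inequalities," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "On separable quadratic Lyapunov functions for convex design of distributed controllers," *Proc. European Control Conf.*, 2019.

[5] F. Ferrante, F. Dabbene, and C. Ravazzi, "On the design of structured stabilizers for LTI systems," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[6] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

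[7] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[8] O. Toker and H. Özbay, "On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback," *Proc. American Control Conf.*, 1995.

[9] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[11] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728.

[12] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390.

[13] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

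[14] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

[15] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, 1996.

[16] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[17] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete," *J. ACM*, vol. 69, 2022.

[18] G. Jeronimo, D. Perrucci, and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, vol. 23, 2013.

[19] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[20] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. ACM Symp. Theory of Computing*, 1978.

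## Appendix

### A. Proof of Lemma 2

(a) A solution $(P,K)$ on the subgraph extends to $(P\oplus I,K\oplus0)$. Conversely, the coordinate subspace of the original nodes is invariant under every closed loop of the extended plant. Restricting (1) to this subspace shows that the corresponding principal submatrices of $P$ and $K$ solve the original instance.

(b) By Lemma 1, feasibility depends on $A$ only through its unactuated rows. We may therefore replace $A$ by $A+BK_0$ for any matrix $K_0$, sparse or not.

Compute the controllable part $(A_c,B_c)$ by rational linear algebra. Choose an integer $\alpha>\|A_c\|$ and solve
$$\mathrm{He}\big((A_c+\alpha I)X\big)=2B_cB_c^\top.$$
Controllability gives $X\succ0$. The gain $K_c=-B_c^\top X^{-1}$ satisfies $\mathrm{He}((A_c+B_cK_c)X)=-2\alpha X$, so it stabilizes that part. Extend it to a gain $K_0$, and test whether $A+BK_0$ is Hurwitz. All these steps take polynomial time.

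If the test succeeds, output $(A+BK_0,B)$. Otherwise $(A,B)$ is not stabilizable, and the instance is infeasible. In that case, output $B=0$ and the Hurwitz matrix
$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}\oplus(-I),$$
with its first block on two nonadjacent nodes. The first diagonal entry of $\mathrm{He}(PA)$ is zero for every $P\in\mathcal S$, so this instance is also infeasible. ∎

### B. Proof of Lemma 3

With $\psi(s)=s-s^2$, we have
$$f_ig_i=\psi(s_i)-\psi(s_{i+1}/10)=\psi(s_i)-\frac{\psi(s_{i+1})+9s_{i+1}}{100}.$$
Since $\psi(s_{n+1})=0$, summation gives
$$\sum_{i=1}^n100^{1-i}f_ig_i=Y-s_1^2.\tag{17}$$

(a) By downward induction, $s_i^\beta$ lies in $(0,0.1]$ if $\beta_i=0$ and in $[0.9,1)$ if $\beta_i=1$. In both cases $f_i,g_i\ge0$. In particular, $s_i^\beta\ge s_{i+1}^\beta/10$, which gives $s_1^\beta\ge10^{-n}$.

Equation (17) gives $y^\beta=(s_1^\beta)^2$, and a true literal satisfies the inequality of its clause. If two assignments first differ at index $i$, their values of $s_1$ differ by at least $0.8\cdot10^{1-i}\ge10^{-n}$.

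(b) From $f_i,g_i\ge-2\delta$, downward induction gives $s_i\in[-3\delta,1+3\delta]$. Thus all entries of $z$ are $O(1)$, and $f_ig_i\ge-4\delta$.

If $y\le s_1^2+3\delta$, the sum in (17) is at most $5\delta$. Each of its terms is then at most $10\delta$. Hence $f_ig_i\le10^{-4n}$ and $|\min\{f_i,g_i\}|\le10^{-2n}$.

Put $\beta_i=0$ if $f_i\le g_i$, and $\beta_i=1$ otherwise. Then
$$|s_i-s_i^\beta|\le10^{-2n}+\tfrac1{10}|s_{i+1}-s_{i+1}^\beta|,$$
so $|s_i-s_i^\beta|\le2\cdot10^{-2n}$ for all $i$. A clause falsified by $\beta$ would have literal sum at most $0.3+6\cdot10^{-2n}<0.9-2\delta$. Therefore $\beta$ satisfies $\varphi$. ∎

### C. Proof of Lemma 4

Start with the indices $\mu_0,\dots,\mu_{n+1}$, and set $L_{\mu_j\mu_j}=-d_{\mu_j}$. For each inequality $a^\top z\le b$ of $\Pi$, add a new index $c_0$, and a new index $c_j$ for each $j\ge1$ with $a_j\ne0$. This gives $9n+4m+4$ indices in total.

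Tie each new index, including $c_0$, to its distinguished index by
$$L_{c_j\mu_j}=T(d_{\mu_j}-d_{c_j}).\tag{18}$$
Within the block of one inequality, set $L_{c_0c_0}=-(\|a\|_1+\varepsilon(b+\delta))d_{c_0}$ and, for $j\ge1$,
$$L_{c_jc_j}=-|a_j|d_{c_j},\qquad
L_{c_0c_j}=\begin{cases}|a_j|d_{c_j},&a_j>0,\\ |a_j|d_{c_0},&a_j<0.\end{cases}$$
All other entries are zero, up to symmetry. This defines $F$ and proves (a).

By a Schur complement, the block of an inequality is negative definite exactly when
$$\sum_{j:\,a_j\ne0}|a_j|\left(\frac{d_{c_j}}{d_{c_0}}\right)^{\operatorname{sgn}a_j}<\|a\|_1+\varepsilon(b+\delta).\tag{19}$$

Suppose that $L\prec0$. Since $|L_{c_jc_j}|\le4d_{c_j}$, (4) and (18) give
$$\left|\log\frac{d_{c_j}}{d_{\mu_j}}\right|\le\frac{|d_{c_j}-d_{\mu_j}|}{\sqrt{d_{c_j}d_{\mu_j}}}<\frac2T.$$
Applying $e^x\ge1+x$ to (19) gives $\sum_ja_j\log(d_{c_j}/d_{c_0})<\varepsilon(b+\delta)$. Hence
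$$a^\top z\le b+\delta+\frac{12}{T\varepsilon}\le b+2\delta,$$
which proves (b).

For (c), take $d_{c_j}=d_{\mu_j}$ for every new index. All entries (18) vanish, so $L$ is block diagonal. Since $e^x\le1+x+x^2$ for $|x|\le1$, the left side of (19) is at most $\|a\|_1+\varepsilon b+3\varepsilon^2$. As $3\varepsilon<\delta$, every block is negative definite. ∎
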